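# Minimax-Optimal Asynchronous Nonsmooth Learning via Semidefinite Duality and Multirate ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known optimal rates for minimizing a sum of nonsmooth convex losses over a network assume synchronous rounds. We determine the dimension-free minimax error, including its constant, for every asynchronous schedule. It equals the value of an explicit semidefinite program, and the lower bound holds for all randomized algorithms. We also obtain closed-form rates in two cases. For networks with unequal link delays and computing speeds, a multirate alternating direction method of multipliers (ADMM) is optimal up to a constant in its computation term. Its communication term is optimal up to $O(\sqrt{\ln P})$, where $P$ is the number of agents. When the agents act one at a time in a prescribed order, the optimal number of subgradient calls for relative accuracy $\varepsilon$ is $\Theta(P/\varepsilon+1/\varepsilon^2)$. A deterministic cyclic method attains this bound, improving on the classical $O(P/\varepsilon^2)$.

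## I. Introduction

In this work we determine how accurately $P$ agents can minimize a sum of convex Lipschitz losses when they compute and communicate asynchronously. Each agent has a subgradient oracle for its own loss only. The timing is described by a *schedule*, which records whose oracle is called and which earlier answers are available at each call. Schedules cover unequal speeds, directed or time-varying links, outages, partial participation, and local steps.

Scaman et al. [1] obtained optimal rates for synchronous gossip networks. Among the extensions they left for future work are asynchronous algorithms and a finer analysis of unequal computing speeds. The difficulty is that agents with different losses are not interchangeable. A slow agent cannot be ignored, yet waiting for it wastes the work of the others.

**Related Work.** For nonsmooth losses, $O(1/\varepsilon)$ communication rounds and $O(1/\varepsilon^2)$ subgradients per agent suffice [1], [2], and the round complexity is optimal for span-based methods [3]. Kovalev et al. [4] treat synchronous rounds on time-varying graphs. The decentralized lower bounds in [1], [4] concern a worst network with a given spectral gap, so they do not determine the complexity of a given network.

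Woodworth et al. [5] describe parallel algorithms by oracle graphs, which is essentially our notion of a schedule. In their model all calls concern the same objective. Even et al. [6] analyze heterogeneous delays for smooth strongly convex losses. Tyurin and Richtárik [7] study time complexity with stochastic gradients, mainly for smooth nonconvex losses.

When agents act one at a time, the incremental subgradient method has error $O(K^{-1/2})$ after $K$ passes [8]. Random reshuffling improves this to $O(P^{-1/4}K^{-1/2})$ [9]. Woodworth and Srebro [10] show that deterministic methods need $\Omega(P/\varepsilon)$ calls, but their matching method uses proximal oracles. With subgradients alone, the best deterministic dimension-free bound we know of is $O(P/\varepsilon^2)$.

For one agent and $N$ calls, the exact minimax error is $LR/\sqrt{N+1}$ [11]. Our use of a semidefinite program (SDP) follows performance estimation [12], and in particular the extraction of a method from dual multipliers by Drori and Taylor [13]. Colla and Hendrickx [14] use performance estimation to analyze given decentralized methods. Our SDP instead gives the optimum over all methods.

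**Contributions.** We prove the following results, which to our knowledge are new.

- The exact minimax error of every schedule, for arbitrary agent-specific Lipschitz constants (Theorem 1).
- An explicit method and a nearly matching lower bound on every undirected network with arbitrary delays and speeds (Theorem 2). Each term of the running time can be smaller than in [1] by a factor of order $P$.
- A deterministic method with error $O((PK)^{-1/2}+K^{-1})$ after $K$ passes in arbitrary orders, and a matching lower bound (Theorem 3 and Corollary 1).

**Organization and Notation.** Section II defines the model. Section III presents the methods and theorems, and Section IV compares them with earlier bounds. All proofs are in the appendices.

Norms are Euclidean, $[P]=\{1,\dots,P\}$, and $f'(x)$ is the subgradient returned by the oracle. The vectors $\mathbf e_j$ are orthonormal.

## II. Preliminaries

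**Distributed ERM.** We consider the empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d} f(x):=\sum_{p=1}^P f_p(x).\tag{1}$$

The loss $f_p$ is convex and $L_p$-Lipschitz, with $L_p>0$. We write $L:=\sum_pL_p$ and assume that $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. A *call* by agent $p$ at $x$ returns $f_p(x)$ and $f_p'(x)$. An instance consists of the losses and their oracles.

**Schedules.** Asynchrony restricts which answers each call can use.

**Definition 1.** A *schedule* is a set $\mathcal C$ of $N$ calls, with an agent $p(s)$ for each $s\in\mathcal C$ and a strict partial order $\prec$. The calls of any one agent are totally ordered.

An algorithm for $\mathcal C$ chooses the query $x_s$ as a measurable function of a shared random seed and the answers to the calls $r\prec s$. Its output $\hat x$ may depend on the seed and all answers. The minimax error is

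$$\mathcal E_d(\mathcal C):=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\big[f(\hat x)-f(x^*)\big].$$

The schedule is fixed first, so both the algorithm and the worst instance may depend on it.

**Networks.** A network is a connected undirected graph on $P\ge2$ agents. A message crosses link $e$ in time $\tau_e>0$. Agent $p$ makes one call at a time, and each call takes time $c_p>0$. As in [1], other arithmetic is free and communication may overlap with calls.

Let $\delta(p,q)$ be the shortest-path delay and $\Delta:=\max_{p,q}\delta(p,q)$. We delete links with $\tau_e>\Delta$, since they lie on no shortest path.

What agent $p$ does at time $t$ may depend on the seed and on the answers obtained by each agent $q$ up to time $t-\delta(q,p)$. In particular, call times may be adaptive and random. We write $\mathcal E_d(T)$ for the minimax error when agent 1 must output $\hat x$ at time $T$.

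## III. Optimal Methods for Asynchronous Schedules

We first describe two explicit methods. Section III-A then treats general schedules, and Section III-B gives the rates of the two methods together with lower bounds.

**Spread of a Network.** The cost of communication is governed by how far apart the agents can be placed without stretching any link.

**Definition 2.** For $\phi_1,\dots,\phi_P\in\mathbb R^k$, let $\bar\phi:=\sum_pL_p\phi_p/L$. Define

$$W_k:=\max\Big\{\sum_pL_p\|\phi_p-\bar\phi\|\ :\ \|\phi_p-\phi_q\|\le\tau_e\text{ for every link }e=\{p,q\}\Big\}.$$

The *spread* of the network is $W:=W_P$.

This is a weighted first-moment version of maximum variance unfolding [15]. As in that work, duality produces link weights.

**Lemma 1.** (i) There are weights $\kappa_e\ge0$ with $\sum_e\kappa_e\tau_e^2=W^2$ such that, for all vectors $\phi_p$ in any dimension,

$$\Big(\sum_pL_p\|\phi_p-\bar\phi\|\Big)^2\le\sum_{e=\{p,q\}}\kappa_e\|\phi_p-\phi_q\|^2.\tag{2}$$

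(ii) $W_1\le W\le\sqrt{2\pi\ln P}\,W_1$.

*Proof.* Given in Appendix A.

We will also use the following consequence of the triangle inequality. For every vector $c$,

$$\sum_pL_p\|\phi_p-\bar\phi\|\le2\sum_pL_p\|\phi_p-c\|.\tag{3}$$

**Multirate ADMM.** Suppose that $T\ge2\max\{\Delta,\max_pc_p\}$, and put $T_0:=T/2$. Agent $p$ holds a consensus variable $w_p$ and a local variable $z_p$. The variables are joined by *channels*, each with its own period $\ell$ and penalty $\rho$.

- An internal channel joins $z_p$ and $w_p$. It has $\ell_p:=T_0/\lfloor T_0/c_p\rfloor$ and $\rho_p:=(L_p/R)\sqrt{3T_0/\ell_p}$.
- For each link $e=\{p,q\}$ with $\kappa_e>0$, a channel joins $w_p$ and $w_q$. It has $\ell_e:=T_0/\lfloor T_0/\tau_e\rfloor$ and $\rho_e:=\kappa_e\ell_e/(2RW)$.

Thus $c_p\le\ell_p\le2c_p$ and $\tau_e\le\ell_e\le2\tau_e$. Period $j\ge0$ of a channel is the time interval $[j\ell,(j+1)\ell)$. During that period, each end of the channel holds a target vector $a^j$.

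**Algorithm 1: Multirate inexact ADMM**

1. Set $a^0=a^1=0$ at both ends of every channel. Run lines 2–4 concurrently on $[0,T_0)$.
2. Keep $w_p$ equal to the $\rho$-weighted mean of its current targets.
3. In period $j$ of its internal channel, agent $p$ calls the oracle at the target $a^j$ of $z_p$. The value of $z_p$ for that period is $a^j-f_p'(a^j)/\rho_p$.
4. When period $j$ of a channel ends, each end computes the time average $\bar x^j$ of its variable over that period. It sends $2\bar x^j-a^j$ to the other end, where this vector becomes $a^{j+2}$.
5. Let $\bar w_p$ be the time average of $w_p$ on $[0,T_0)$. Output $\hat x=\sum_pL_p\bar w_p/L$.

Line 3 solves a linearized ADMM subproblem, and its answer is needed only when the period ends. A message in line 4 has one full period in which to arrive. Line 5 takes time at most $\Delta$ along a shortest-path tree. Each link carries one vector per direction and period. The algorithm is unaffected if the actual delays fluctuate below $\tau_e$ and $c_p$.

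Across a slow link, an agent performs many linearized updates and sends only their average. Ryu and Kim [16] use this device in synchronous ADMM and observe that the averaging contributes a nonpositive term to the analysis; see also [2]. The reflection in line 4 is the Peaceman–Rachford form of ADMM used in [17]. Its tolerance of delays is the wave-variable principle of teleoperation [18], which was applied to distributed optimization in [19].

**Sequential Updates.** Now let $\prec$ be a total order on $\mathcal C=[N]$, and let agent $p$ make $K_p\ge1$ calls. Write $n_p(s)$ for the fraction of these calls that occur among the first $s$ calls of the schedule.

**Assumption 1.** There are numbers $b_p>0$ and $\theta_0,\dots,\theta_N$ such that $|n_p(s)-\theta_s|\le b_p$ for all $p$ and $s$.

For example, suppose that the schedule consists of $K$ passes, each visiting every agent once in an arbitrary order. Then the assumption holds with $b_p=1/(2K)$.

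Define

$$B:=\sum_pb_pL_p,\qquad V:=\sum_p\frac{L_p^2}{K_p},\qquad\eta:=\frac R{\sqrt{2(B^2+V)}}.$$

The method has a primal variable $w\in\mathbb R^d$ and dual variables in $Y:=\{y\in(\mathbb R^d)^P:\sum_py_p=0\}$. It starts from

$$\Phi_0(w,y):=\frac{\|w\|^2}{2\eta}+\eta\sum_p\Big(\frac{Bb_p}{L_p}+\frac1{K_p}\Big)\|y_p\|^2.$$

**Algorithm 2: Sequential primal-dual subgradient method**

1. For $s=1,\dots,N$, let $p=p(s)$ and run lines 2–4.
2. Let $(w^s,y^s)$ minimize $\Phi_{s-1}$ over $\mathbb R^d\times Y$.
3. Call the oracle at $x_s=w^s+2\eta y_p^s/K_p$ and set $v_s=f_p'(x_s)$.
4. Set $\Phi_s(w,y)=\Phi_{s-1}(w,y)+\dfrac{\langle v_s-y_p,\,w-x_s\rangle}{K_p}+\dfrac{\eta(\|v_s\|^2-\|y_p\|^2)}{K_p^2}$.
5. Let $\bar x_p$ be the mean of the queries of agent $p$. Output $\hat x=\sum_p\pi_p\bar x_p$, where $\pi_p\propto L_p/b_p$ and $\sum_p\pi_p=1$.

This is a follow-the-regularized-leader method. The terms added in line 4 are not convex. However, their bilinear parts nearly cancel on $Y$, and we show that every $\Phi_s$ is strongly convex there. The method needs $K_p$ and $b_p$ in advance, but not the order of the calls.

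**Remark 1.** Each step costs $O(d)$ arithmetic operations. After $s$ calls, put

$$X_p=\sum_{r\le s:\,p(r)=p}\frac{x_r}{K_p},\qquad G=\sum_{r\le s}\frac{v_r}{K_{p(r)}},\qquad D_p=\eta\Big(\frac{Bb_p}{L_p}+\frac{1-n_p(s)}{K_p}\Big).$$

The minimizer of $\Phi_s$ has $y_p=(n_p(s)w-X_p+c)/(2D_p)$ for some vector $c$. The conditions $\sum_py_p=0$ and $w/\eta+G=\sum_pn_p(s)y_p$ form a $2\times2$ linear system for $(w,c)$. Its data are sums in which only one term changes per call.

### A. Minimax Analysis

Fix any schedule $\mathcal C$. Add a *terminal call* $o_p$ for each agent $p$, placed after all calls of $\mathcal C$, and denote the enlarged set by $\bar{\mathcal C}$. The terminal call represents a subgradient of $f_p$ at the output, which the algorithm never sees.

Let $\Gamma(\mathcal C)$ be the value of the following problem in scalars $\gamma_p$ and vectors $u,v_s$ of a Hilbert space:

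$$\begin{aligned}\max\ \ &\sum_p\gamma_p\\ \text{s.t.}\ \ &\|u\|\le1,\quad\|v_s\|\le L_{p(s)}&&(s\in\bar{\mathcal C}),&&\text{(4a)}\\ &\langle v_s,u\rangle\ge\gamma_{p(s)}&&(s\in\bar{\mathcal C}),&&\text{(4b)}\\ &\langle v_{o_{p(s)}}-v_s,\ v_r\rangle=0&&(r\prec s,\ s\in\mathcal C),&&\text{(4c)}\\ &\Big\langle\sum_pv_{o_p},\ v_r\Big\rangle=0&&(r\in\mathcal C).&&\text{(4d)}\end{aligned}$$

This is an SDP in a Gram matrix of order $N+P+1$. The maximum is attained, and $0\le\Gamma(\mathcal C)\le L$.

**Theorem 1.** For every schedule and every $d$,

$$\mathcal E_d(\mathcal C)\le R\,\Gamma(\mathcal C).$$

This bound is approached by deterministic methods whose queries and output are fixed linear combinations of the available subgradients. Conversely, if $0<\zeta<1$ and

$$d\ge N+P+1+\frac{72(N+1)^2}{\zeta^2}\ln\frac{3(N+1)^3}\zeta,$$

then $\mathcal E_d(\mathcal C)\ge R(\Gamma(\mathcal C)-\zeta L)$. Hence

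$$\sup_d\mathcal E_d(\mathcal C)=R\,\Gamma(\mathcal C).$$

*Proof.* Given in Appendix B.

For $P=1$, constraints (4c) and (4d) say that the $N+1$ vectors $v_s$ are orthogonal. Therefore $\Gamma=L/\sqrt{N+1}$, in agreement with [11].

**Remark 2.** In the hard instances, all the losses share a minimizer. Thus, on any schedule, neither randomization nor a common minimizer improves the dimension-free worst-case error.

### B. Convergence Analysis

Theorem 1 reduces lower bounds to the construction of feasible points of (4). We use it to show that both explicit methods are optimal or nearly so. For a network, put

$$S:=\sum_pL_p\sqrt{c_p}.$$

**Theorem 2.** Consider any network and any $T\ge2\max\{\Delta,\max_pc_p\}$. Algorithm 1 finishes by time $T$ and satisfies

$$f(\hat x)-f(x^*)\le R\Big(\frac{7S}{\sqrt T}+\frac{8W}T\Big).\tag{5}$$

On the same network,

$$\sup_d\mathcal E_d(T)\ge R\max\Big\{\frac S{\sqrt{3T}},\ \frac{W_1}{576\,T}\Big\}.\tag{6}$$

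*Proof.* Given in Appendix C.

For small $\varepsilon$, Algorithm 1 therefore reaches error $\varepsilon$ in time

$$O\big((RS/\varepsilon)^2+RW/\varepsilon\big).\tag{7}$$

By (6) and Lemma 1(ii), the first term is optimal up to a constant and the second up to $O(\sqrt{\ln P})$.

**Theorem 3.** Under Assumption 1, Algorithm 2 is well defined and satisfies

$$f(\hat x)-f(x^*)\le R\sqrt{2\sum_p\frac{L_p^2}{K_p}+2\Big(\sum_pb_pL_p\Big)^2}.$$

*Proof.* Given in Appendix D.

**Corollary 1 (Finite sums in a prescribed order).** Let $P\ge2$, $L_p=L/P$, and $N=PK$. On any schedule of $K$ passes, Algorithm 2 satisfies

$$f(\hat x)-f(x^*)\le LR\sqrt{\frac2{PK}+\frac1{2K^2}}.$$

Every schedule with $N$ calls satisfies

$$\sup_d\mathcal E_d(\mathcal C)\ge LR\max\Big\{\frac1{\sqrt{PK+1}},\ \frac1{6K}\Big\}.$$

Consequently, for $\varepsilon\le LR/12$, the best prescribed schedule needs $\Theta\big(PLR/\varepsilon+(LR/\varepsilon)^2\big)$ calls.

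*Proof.* Given in Appendix E.

## IV. Comparison with Existing Bounds

**Networks.** In our normalization, the method of [1, Remark 5] takes time

$$O\big((RL_c/\varepsilon)^2+\tau\sqrt\chi\,RL_\ell/\varepsilon\big),\qquad L_c^2=P\sum_pc_pL_p^2,\qquad L_\ell^2=P\sum_pL_p^2.$$

Here $\tau$ is the duration of a gossip round and $\chi$ is the condition number of the gossip matrix. This compares with (7) as follows.

- Cauchy–Schwarz gives $S\le L_c$.
- Suppose that the gossip matrix is a Laplacian with nonnegative weights and that all $\tau_e\le\tau$. A feasible $\phi$ with unweighted mean $c$ has $\sum_p\|\phi_p-c\|^2\le P\chi\tau^2/2$. By (3), $W\le\tau\sqrt{2\chi}\,L_\ell$. Thus (7) is never worse, up to constants.
- Let $L_p=L/P$, let one agent have $c_p=P^2$, and let the others have $c_p=1$. Then $S^2\le4L^2$, whereas $L_c^2\ge PL^2$.
- Let $L_p=L/P$, and attach one agent by a link of delay $P$ to a clique with unit delays. Then (3) gives $W\le4L$, whereas a synchronous round takes time $\tau=P$.

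**Sequential schedules.** The table gives the error after $K$ passes, in units of $LR$ and up to constants.

| Method | Order of the agents | Error |
|---|---|---|
| Incremental subgradient [8] | cyclic | $K^{-1/2}$ |
| Random reshuffling [9] | random in each pass | $P^{-1/4}K^{-1/2}$ |
| Algorithm 2 | arbitrary in each pass | $(PK)^{-1/2}+K^{-1}$ |
| Lower bound | any prescribed order | $(PK)^{-1/2}+K^{-1}$ |

Once $K\ge P$, Algorithm 2 deterministically attains the rate that stochastic gradient descent attains in expectation with independent sampling.

## V. Conclusion

We determined the dimension-free minimax error of nonsmooth distributed optimization on every schedule. We also gave explicit methods for heterogeneous networks and for sequential participation.

Three limitations remain. The general method of Theorem 1 must know the schedule in advance and may forward many vectors. The lower bounds require high dimension. The closed-form communication term in Theorem 2 is determined only up to $O(\sqrt{\ln P})$, although Theorem 1 itself has no gap.

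## References

[1] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," NeurIPS, 2018, arXiv:1806.00291.

[2] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[3] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[4] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, "Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks," NeurIPS, 2024.

[5] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," NeurIPS, 2018.

[6] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585, 2021.

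[7] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," NeurIPS, 2024.

[8] A. Nedić and D. Bertsekas, "Incremental subgradient methods for nondifferentiable optimization," *SIAM J. Optim.*, 2001.

[9] T. Koren, R. Livni, Y. Mansour, and U. Sherman, "Benign underfitting of stochastic gradient descent," NeurIPS, 2022.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.

[11] Y. Drori and M. Teboulle, "An optimal variant of Kelley's cutting-plane method," *Math. Program.*, 2016.

[12] Y. Drori and M. Teboulle, "Performance of first-order methods for smooth convex minimization: A novel approach," *Math. Program.*, 2014.

[13] Y. Drori and A. Taylor, "Efficient first-order methods for convex minimization: A constructive approach," *Math. Program.*, 2020.

[14] S. Colla and J. Hendrickx, "Automatic performance estimation for decentralized optimization," *IEEE Trans. Autom. Control*, 2023.

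[15] J. Sun, S. Boyd, L. Xiao, and P. Diaconis, "The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem," *SIAM Review*, 2006.

[16] M. Ryu and K. Kim, "Differentially private federated learning via inexact ADMM with multiple local updates," arXiv:2202.09409, 2022.

[17] G. Zhang and R. Heusdens, "Distributed optimization using the primal-dual method of multipliers," *IEEE Trans. Signal Inf. Process. Netw.*, 2018.

[18] G. Niemeyer and J.-J. Slotine, "Stable adaptive teleoperation," *IEEE J. Ocean. Eng.*, 1991.

[19] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Trans. Autom. Control*, 2018.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, 1958.

[21] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, 1994.

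[22] A. Garg, R. Kothari, P. Netrapalli, and S. Sherif, "No quantum speedup over gradient descent for non-smooth convex optimization," ITCS, 2021.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

## Appendix A. Proof of Lemma 1

(i) Let $X$ range over the convex cone of Gram matrices of families with $\bar\phi=0$. The left side of (2) is

$$\psi(X)=\sum_{p,q}L_pL_q\sqrt{X_{pp}X_{qq}},$$

which is concave and positively homogeneous. Each $d_e(X):=\|\phi_p-\phi_q\|^2$ is linear in $X$, and

$$W^2=\max\{\psi(X):d_e(X)\le\tau_e^2\text{ for all }e\}.$$

This value is finite because the graph is connected. The point $X=0$ satisfies all the inequalities strictly. Lagrange duality therefore gives $\kappa_e\ge0$ with

$$W^2=\sum_e\kappa_e\tau_e^2+\sup_X\Big\{\psi(X)-\sum_e\kappa_ed_e(X)\Big\}.$$

By homogeneity the supremum is $0$ or $+\infty$, so it is $0$. This proves both claims.

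(ii) The inequality $W_1\le W$ is immediate. Let $\phi$ attain $W$, with $\bar\phi=0$, and let $g$ be a standard Gaussian vector. Put

$$M:=\max_{e=\{p,q\}}\frac{|\langle g,\phi_p-\phi_q\rangle|}{\tau_e}.$$

The definition of $W_1$ gives $\sum_pL_p|\langle g,\phi_p\rangle|\le MW_1$. The left side has expectation $\sqrt{2/\pi}\,W$. The variable $M$ is a maximum of at most $P^2$ centered Gaussians of variance at most one, so $\mathbb EM\le\sqrt{2\ln P^2}$. Taking expectations proves the claim. ∎

## Appendix B. Proof of Theorem 1

### A. The dual problem

Let $\mathcal X$ be the compact convex set of Gram matrices of families $(u,(v_s)_{s\in\bar{\mathcal C}})$ that satisfy (4a).

Consider multipliers $(\lambda,A,\beta)$. The numbers $\lambda_s$, $s\in\bar{\mathcal C}$, are strictly positive and sum to one over the calls of each agent. The numbers $A_{sr}$ and $\beta_r$ are arbitrary. Define

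$$\mathcal L:=\sum_{s\in\bar{\mathcal C}}\lambda_s\langle v_s,u\rangle+\sum_{s\in\mathcal C}\sum_{r\prec s}A_{sr}\langle v_s-v_{o_{p(s)}},v_r\rangle+\sum_{r\in\mathcal C}\beta_r\Big\langle\sum_pv_{o_p},v_r\Big\rangle.$$

The infimum of $\mathcal L$ over the multipliers is $-\infty$ unless (4c) and (4d) hold. When they hold, it equals $\sum_p\min_{s:p(s)=p}\langle v_s,u\rangle$. Hence $\Gamma=\max_{\mathcal X}\inf\mathcal L$.

Sion's theorem [20] permits exchanging the maximum and the infimum of a continuous function that is affine in each argument, when both domains are convex and one is compact. Thus, for every $\epsilon>0$, there are multipliers such that

$$\mathcal L\le\Gamma+\epsilon\quad\text{on all of }\mathcal X.\tag{8}$$

### B. Upper bound

Fix these multipliers. Write $v_r=f'_{p(r)}(x_r)$ and run

$$x_s=\frac R{\lambda_s}\sum_{r\prec s}A_{sr}v_r,\qquad\hat x=R\sum_{r\in\mathcal C}\beta_rv_r.$$

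Put $v_{o_p}=f_p'(\hat x)$ and $u=-x^*/R$. These vectors satisfy (4a).

For a call $s\in\mathcal C$ of agent $p$, two subgradient inequalities give

$$f_p(\hat x)-f_p(x^*)\le\langle v_{o_p},\hat x-x_s\rangle+\langle v_s,x_s-x^*\rangle.$$

For the terminal call we have $f_p(\hat x)-f_p(x^*)\le\langle v_{o_p},\hat x-x^*\rangle$. Multiply these inequalities by $\lambda_s$ and sum over $\bar{\mathcal C}$:

$$f(\hat x)-f(x^*)\le-\sum_{s\in\bar{\mathcal C}}\lambda_s\langle v_s,x^*\rangle+\sum_{s\in\mathcal C}\lambda_s\langle v_s-v_{o_{p(s)}},x_s\rangle+\Big\langle\sum_pv_{o_p},\hat x\Big\rangle.$$

The right side equals $R\mathcal L$, which is at most $R(\Gamma+\epsilon)$ by (8).

### C. The hard instance

We use a random rotation as in [21], with offsets proportional to the norm as in [22].

Realize an optimal solution of (4) in $\mathbb R^m$, where $m=N+P+1$. Let $U:\mathbb R^m\to\mathbb R^d$ be a uniformly random linear isometry. Put $\alpha=\zeta/3$ and $\theta=\alpha/(N+1)$.

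For $s\in\bar{\mathcal C}$, let $j(s)\in[N+1]$ count the calls of agent $p(s)$ from $s$ onward, including $s$ and the terminal call. Define

$$h_s(x):=\langle Uv_s,x\rangle+\theta L_{p(s)}\,j(s)\|x\|,$$

$$f_p(x):=\frac1{1+\alpha}\max\Big\{R(\alpha L_p-\gamma_p),\ \max_{s:\,p(s)=p}h_s(x)\Big\}.$$

Each $f_p$ is convex and $L_p$-Lipschitz. By (4b), the constant piece attains the maximum at $x^*=-RUu$. Hence $x^*$ minimizes every $f_p$, and

$$f(x^*)=-\frac{R(\Gamma-\alpha L)}{1+\alpha}.\tag{9}$$

Order the pieces of $f_p$ with the constant first and the others in call order. The oracle differentiates the first maximizing piece. It uses $0$ as the subgradient of $\|x\|$ at the origin.

### D. Lower bound

Fix an algorithm. In its *truncated run*, call $s$ is answered after deleting from $f_{p(s)}$ all pieces later than $s$. By induction along $\prec$, the query $x_s$ in this run is a function of the seed and $(Uv_r)_{r\prec s}$. The output is a function of the seed and $(Uv_r)_{r\in\mathcal C}$.

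Let $x$ be one of these points. Let $y\in\mathbb R^m$ be a fixed nonzero vector orthogonal to all the $v_r$ on which $x$ depends. Condition on the seed and on the restriction of $U$ to $y^\perp$. Then $x$ is fixed, while $Uy/\|y\|$ is uniform on the unit sphere of a subspace of dimension $d-m+1$.

A uniform unit vector in $\mathbb R^k$ has inner product greater than $t\ge0$ with a fixed unit vector with probability at most $e^{-kt^2/2}$ [23]. Therefore

$$\mathbb P\Big(\langle Uy,x\rangle>\frac\theta2\|y\|\|x\|\Big)\le e^{-(d-m)\theta^2/8}.\tag{10}$$

This also holds trivially for $y=0$. We apply (10) to two kinds of pairs.

1. Take $x=x_s$ and $y=v_{s'}-v_s$, where $s'\in\bar{\mathcal C}$ is a later call of the same agent $p$. If $r\prec s$, then also $r\prec s'$, so (4c) gives $y\perp v_r$. Here $\|y\|\le2L_p$.
2. Take $x=\hat x$ and $y=-\sum_pv_{o_p}$. The required orthogonality is (4d), and $\|y\|\le L$.

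There are at most $(N+1)^2$ pairs. By the choice of $d$, with probability at least $1-\theta$ none of the events in (10) occurs. Suppose that this is the case.

For a pair of the first kind, $j(s')\le j(s)-1$ gives $h_{s'}(x_s)\le h_s(x_s)$. Deleting the later pieces therefore changes no answer, and by induction the true and truncated runs coincide.

The pair of the second kind gives $\sum_ph_{o_p}(\hat x)\ge0$. Hence $f(\hat x)\ge0$.

The error is always nonnegative, so (9) yields

$$\mathbb E[f(\hat x)-f(x^*)]\ge\frac{1-\theta}{1+\alpha}\,R\,(\Gamma-\alpha L)_+\ge R(\Gamma-3\alpha L).$$

The last step uses $\theta\le\alpha$ and $\Gamma\le L$. The expectation is over $U$ and the seed, so some fixed $U$ gives the same bound. Since $3\alpha=\zeta$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

### A. An inequality for one channel

Fix a channel with period $\ell$, penalty $\rho$, and ends $i\in\{1,2\}$. Let $x_i(t)$ and $a_i(t)$ be the variable and the target at end $i$. Call $F_i:=\rho(a_i-x_i)$ the *force* at that end. Bars denote time averages over $[0,T_0)$.

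Fix a vector $y$, and put $y_1=y$, $y_2=-y$, and $\alpha_i=x^*+y_i/\rho$. Then

$$F_i-y_i=\rho\big((a_i-\alpha_i)-(x_i-x^*)\big),\qquad2x_i-a_i-\alpha_{3-i}=2(x_i-x^*)-(a_i-\alpha_i).$$

Expanding the squares gives

$$\langle F_i-y_i,x_i-x^*\rangle=\frac\rho4\Big(\|a_i-\alpha_i\|^2-\|2x_i-a_i-\alpha_{3-i}\|^2\Big).$$

The average of $2x_i-a_i$ over period $j$ is $a_{3-i}^{j+2}$. Put $E_j:=\sum_i\|a_i^j-\alpha_i\|^2$. Applying Jensen's inequality on each period and telescoping, we obtain

$$\int_0^{T_0}\sum_i\langle F_i-y_i,x_i-x^*\rangle\,dt\le\frac{\rho\ell}4\sum_j(E_j-E_{j+2})\le\frac{\rho\ell}4(E_0+E_1).$$

Because $a^0=a^1=0$, the right side equals $\rho\ell\|x^*\|^2+\ell\|y\|^2/\rho$. The choice $y=-\rho T_0(\bar x_1-\bar x_2)/(2\ell)$ now gives

$$\frac1{T_0}\int_0^{T_0}\sum_i\langle F_i,x_i-x^*\rangle\,dt\le\frac{\rho\ell R^2}{T_0}-\frac{\rho T_0}{4\ell}\|\bar x_1-\bar x_2\|^2.\tag{11}$$

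### B. Upper bound

By line 2 of Algorithm 1, the forces on $w_p$ sum to zero at all times. By line 3, the force on $z_p$ is $v=f_p'(a)$, where $a$ is its target. Since $\|z_p-a\|\le L_p/\rho_p$,

$$f_p(z_p)-f_p(x^*)\le\langle v,a-x^*\rangle+\frac{L_p^2}{\rho_p}\le\langle v,z_p-x^*\rangle+\frac{2L_p^2}{\rho_p}.$$

The Lipschitz property also gives

$$f(\hat x)\le\sum_pf_p(\bar z_p)+\sum_pL_p\|\bar z_p-\bar w_p\|+\sum_pL_p\|\bar w_p-\hat x\|.$$

By (2), the last sum is at most $Z:=\big(\sum_e\kappa_e\|\bar w_p-\bar w_q\|^2\big)^{1/2}$. Sum (11) over all channels and apply Jensen's inequality to each $f_p$. This yields

$$f(\hat x)-f(x^*)\le\sum_pI_p+J,$$

where

$$I_p:=\frac{2L_p^2}{\rho_p}+\frac{\rho_p\ell_pR^2}{T_0}+L_p\|\bar z_p-\bar w_p\|-\frac{\rho_pT_0}{4\ell_p}\|\bar z_p-\bar w_p\|^2,$$

$$J:=\frac R{2WT_0}\sum_e\kappa_e\ell_e^2+Z-\frac{T_0Z^2}{8RW}.$$

Maximize $I_p$ over $\|\bar z_p-\bar w_p\|$. Using $\ell_p\le T_0$ and $\ell_p/T_0\le4c_p/T$, we get

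$$I_p\le\frac{3L_p^2}{\rho_p}+\frac{\rho_p\ell_pR^2}{T_0}=2\sqrt3\,L_pR\sqrt{\ell_p/T_0}\le7L_pR\sqrt{c_p/T}.$$

Since $\sum_e\kappa_e\ell_e^2\le4W^2$, maximizing over $Z$ gives $J\le4RW/T_0=8RW/T$. This proves (5).

### C. Reduction to a fixed schedule

Let $\mathcal C_T$ be the following schedule. Agent $p$ starts calls at the times $t_s=0,c_p,2c_p,\dots$, as long as they end by time $2T$. We set

$$r\prec s\iff t_r+c_{p(r)}+\delta(p(r),p(s))\le t_s.$$

Any network algorithm with deadline $T$ can be simulated on $\mathcal C_T$ by slowing time by a factor of two. A call that agent $p$ would start at time $t$ is placed at the first multiple of $c_p$ that is at least $2t$. It ends by time $2(t+c_p)$, so its answer is available whenever the slowed algorithm needs it. Distinct calls receive distinct slots, and unused slots receive dummy queries.

By Theorem 1, it remains to bound $\Gamma(\mathcal C_T)$ from below. Put $H=3T$, and give each terminal call the start time $5T/2$.

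### D. Lower bound from computation

In $L^2[0,H]$, take

$$u=H^{-1/2},\qquad v_s=\frac{L_{p(s)}}{\sqrt{c_{p(s)}}}\,\mathbf 1_{[t_s,\ t_s+c_{p(s)})}.$$

These vectors satisfy (4a). Calls $r\prec s$ have disjoint supports, including when $s$ is terminal, so (4c) and (4d) hold. Constraint (4b) holds with $\gamma_p=L_p\sqrt{c_p/H}$. Thus $\Gamma(\mathcal C_T)\ge S/\sqrt{3T}$.

### E. Lower bound from communication

Let the real numbers $\phi_p$ attain $W_1$. Translate them so that an $L_p$-weighted median, attained at some agent, is zero. By (3), $\sum_pL_p|\phi_p|\ge W_1/2$. After changing all signs if necessary,

$$\sum_pL_p(\phi_p)_+\ge W_1/4.$$

Call $\{p:\phi_p\le0\}$ the *base*. Its total weight $L_{\mathrm b}$ is at least $L/2$.

For $k\in\mathbb Z$, let $A_k=\{p:2^k\le\phi_p<2^{k+1}\}$. Keep the nonempty groups in one residue class of $k$ modulo $3$, chosen so that their agents satisfy $\sum L_p\phi_p\ge W_1/12$.

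Give group $A_k$ the block length $h_k=2^k/4$, and give the base block length zero. Then $h_k\le\Delta/4\le T/8$. Since $\delta(p,q)\ge|\phi_p-\phi_q|$, we have the following separation property:

> The delay between two different kept groups, or between a kept group and the base, is at least the sum of their block lengths.

We work with vector-valued functions in $L^2[0,H]$. Use orthonormal directions $\mathbf e_*$ and $\mathbf e_k$, one for each kept group. Set $u=\mathbf e_*/\sqrt H$ and $m_p=L_p/(2\sqrt H)$.

For a real or terminal call $s$ of an agent $p$ in a kept group $A_k$, let $J_s=[jh_k,(j+1)h_k)$ be the block containing $t_s$. Define

$$v_s(t)=\begin{cases}2m_p\mathbf e_k,&t\text{ before }J_s,\\ m_p(\mathbf e_k+\mathbf e_*),&t\in J_s,\\ 0,&t\text{ after }J_s.\end{cases}$$

For a call $s$ of an agent $p$ in the base, define

$$v_s(t)=-\frac{2L_p}{L_{\mathrm b}}\,\mathbf 1_{\{t<t_s\}}\sum_{k\text{ kept}}\ \sum_{q\in A_k}m_q\mathbf e_k.$$

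All other agents have $v_s=0$. We now verify the constraints.

*Constraint (4a).* The kept groups have total weight at most $L/2\le L_{\mathrm b}$. Hence $\|v_s(t)\|\le L_{p(s)}/\sqrt H$ for all $s$ and $t$.

*Constraint (4b).* For $p$ in a kept group $A_k$, take $\gamma_p=m_ph_k/\sqrt H$. Since $h_k\ge\phi_p/8$, we have $\gamma_p\ge L_p\phi_p/(48T)$. For all other agents, take $\gamma_p=0$.

*Constraint (4c).* Let $r\prec s$. We may assume that each of the two agents belongs to the base or to a kept group, with block lengths $h(r)$ and $h(s)$. The function $v_r$ vanishes after $t_r+h(r)$, and $v_{o_{p(s)}}-v_s$ vanishes before $t_s-h(s)$. Unless both agents belong to the same kept group, the separation property and $t_r\le t_s$ make these supports disjoint.

If both belong to $A_k$, the supports overlap only when $J_r=J_s$, and then only on that block. There the two functions are multiples of $\mathbf e_k+\mathbf e_*$ and $\mathbf e_k-\mathbf e_*$, which are orthogonal.

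*Constraint (4d).* The vectors of real calls vanish after $2T+T/8$. All terminal blocks begin later than this. Up to that time, the terminal vectors of the base exactly cancel those of the kept groups.

Therefore $\Gamma(\mathcal C_T)\ge W_1/(576T)$, which completes the proof of (6). ∎

## Appendix D. Proof of Theorem 3

### A. Strong convexity

The quadratic part of $\Phi_s$ is

$$Q_s(w,y)=\frac{\|w\|^2}{2\eta}+\eta\sum_p\Big(\frac{Bb_p}{L_p}+\frac{1-n_p(s)}{K_p}\Big)\|y_p\|^2-\langle h,w\rangle,\qquad h:=\sum_pn_p(s)y_p.$$

For $y\in Y$ we have $h=\sum_p(n_p(s)-\theta_s)y_p$. Assumption 1 and Cauchy–Schwarz give

$$\|h\|^2\le\Big(\sum_pb_p\|y_p\|\Big)^2\le B\sum_p\frac{b_p}{L_p}\|y_p\|^2.$$

Since $\langle h,w\rangle\le\eta\|h\|^2+\|w\|^2/(4\eta)$, it follows that

$$Q_s(w,y)\ge\frac{\|w\|^2}{4\eta}.\tag{12}$$

Also $Q_s(0,y)>0$ for $y\ne0$. Thus $Q_s$ is positive definite on $\mathbb R^d\times Y$, and line 2 of Algorithm 2 has a unique solution.

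### B. An inequality for one call

Fix $s$, $p=p(s)$, and $(w,y)\in\mathbb R^d\times Y$. Put

$$\omega=w-w^s,\qquad\xi=\frac{y_p-y_p^s}{K_p},\qquad\nu=\frac{v_s-y_p^s}{K_p}.$$

By the choice of $x_s$, the term added in line 4 equals

$$\langle\nu-\xi,\ \omega+\eta(\nu+\xi)\rangle=\langle\nu,\omega\rangle+\eta\|\nu\|^2-\langle\xi,\omega\rangle-\eta\|\xi\|^2.$$

The last two terms equal $(Q_s-Q_{s-1})(\omega,y-y^s)$. Moreover, $\Phi_{s-1}(w,y)=\min\Phi_{s-1}+Q_{s-1}(\omega,y-y^s)$. Using (12), we obtain

$$\begin{aligned}\Phi_s(w,y)&=\min\Phi_{s-1}+Q_s(\omega,y-y^s)+\langle\nu,\omega\rangle+\eta\|\nu\|^2\\ &\ge\min\Phi_{s-1}+\frac{\|\omega+2\eta\nu\|^2}{4\eta}.\end{aligned}$$

Since $\min\Phi_0=0$, we conclude that $\Phi_N\ge0$ on $\mathbb R^d\times Y$. Evaluating $\Phi_N$ at $(x^*,g)$, for any $g\in Y$, gives

$$\sum_{s=1}^N\frac{\langle v_s-g_{p(s)},\,x_s-x^*\rangle}{K_{p(s)}}\le\frac{R^2}{2\eta}+\eta B\sum_p\frac{b_p}{L_p}\|g_p\|^2+\eta V.\tag{13}$$

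### C. The error of the output

Let $u_p=f_p'(\hat x)$ and $g_p=u_p-\pi_p\sum_qu_q$. Then $g\in Y$, and

$$\sum_p\frac{\|g_p\|^2}{\pi_p}=\sum_p\frac{\|u_p\|^2}{\pi_p}-\Big\|\sum_pu_p\Big\|^2.$$

Because $1/\pi_p\propto b_p/L_p$, this implies

$$\sum_p\frac{b_p}{L_p}\|g_p\|^2\le\sum_p\frac{b_p}{L_p}\|u_p\|^2\le B.$$

Next, $\sum_p\pi_p(\hat x-\bar x_p)=0$ and $\sum_pg_p=0$. Therefore

$$f(\hat x)-\sum_pf_p(\bar x_p)\le\sum_p\langle u_p,\hat x-\bar x_p\rangle=\sum_p\langle g_p,x^*-\bar x_p\rangle.$$

Convexity also gives

$$f_p(\bar x_p)-f_p(x^*)\le\frac1{K_p}\sum_{s:\,p(s)=p}\langle v_s,x_s-x^*\rangle.$$

Adding these inequalities shows that $f(\hat x)-f(x^*)$ is at most the left side of (13). Hence

$$f(\hat x)-f(x^*)\le\frac{R^2}{2\eta}+\eta(B^2+V)=R\sqrt{2(B^2+V)}.\qquad∎$$

## Appendix E. Proof of Corollary 1

The upper bound is Theorem 3 with $K_p=K$ and $b_p=1/(2K)$. For the lower bounds, number the calls in an order that extends $\prec$. By Theorem 1, it suffices to give two feasible points of (4).

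For the first, take

$$v_s=\frac LP\mathbf e_s,\qquad v_{o_p}=\frac LP\mathbf e_{N+1},\qquad u=\frac1{\sqrt{N+1}}\sum_{j=1}^{N+1}\mathbf e_j.$$

All constraints hold with $\gamma_p=L/(P\sqrt{N+1})$. Thus $\Gamma\ge L/\sqrt{N+1}$.

For the second, we use blocks that miss half of the agents, as in [10]. Split the calls into $J\le3K$ consecutive blocks of at most $\lfloor P/2\rfloor$ calls each. For each block $j$, choose $\lceil P/2\rceil$ agents that make no call in it. Set $D_p(j)=L/(P\sqrt J)$ for these agents and $D_p(j)=0$ for the others. Put the terminal calls in block $J+1$, with $D_p(J+1)=0$.

For a call $s$ of agent $p$ in block $j$, define

$$v_s=\sum_{i<j}\big(D_p(i)-D_p(i+1)\big)\mathbf e_i,\qquad u=\frac1{\sqrt J}\sum_{i=1}^J\mathbf e_i.$$

The constraints hold for the following reasons.

- (4a): Each $v_s$ has at most $J$ nonzero coordinates, each of magnitude at most $L/(P\sqrt J)$.
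- (4b): Since $D_p(j)=0$, we have $\langle v_s,u\rangle=D_p(1)/\sqrt J=:\gamma_p$.
- (4c): The vector $v_{o_p}-v_s$ is supported on coordinates $i\ge j$. Every $v_r$ with $r\prec s$ is supported on coordinates $i<j$.
- (4d): The sum $\sum_pD_p(j)$ is the same for all $j\le J$. Hence $\sum_pv_{o_p}$ is a multiple of $\mathbf e_J$, which is orthogonal to the vectors of all real calls.

Thus $\Gamma\ge L/(2J)\ge L/(6K)$.

Finally, suppose that a schedule with $N'$ calls achieves error $\varepsilon\le LR/12$ in every dimension. Pad it with unused calls to length $PK$, where $K=\max\{1,\lceil N'/P\rceil\}$. The two lower bounds give $K\ge LR/(6\varepsilon)\ge2$ and $PK+1\ge(LR/\varepsilon)^2$. Since $K\ge2$, we have $N'\ge PK/2$, and therefore $N'=\Omega\big(PLR/\varepsilon+(LR/\varepsilon)^2\big)$. Algorithm 2 attains this order. ∎
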